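# AN EXPONENTIAL LOWER BOUND FOR THE GENERALIZED DUAL SIMPLEX METHOD FOR THE TRANSPORTATION PROBLEM, UNDER EVERY CHOICE OF STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Paparrizos generalized the dual simplex method for the transportation problem to an algorithm that works in stages. A stage deletes all the highest infeasible odd edges, or all the highest infeasible even edges, of a rooted tree. For every $n\ge 20$ we construct an $n\times n$ problem with $O(n)$-bit integer data on which this algorithm, started from its own initial tree, needs more than $2^{n/11}$ stages, however the types of the stages are chosen.*

*From a suitably chosen starting tree, an exponential bound holds for every method that passes between dual feasible trees by deleting only such highest edges and uses a bounded number of roots. The method may mix the two types and use any entering rule.*

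Keywords: Transportation problem, Dual simplex method, Exterior point algorithms, Lower bounds, Pivoting.

**Résumé.** — *Pour tout $n\ge20$, nous construisons un problème de transport $n\times n$, à données entières de $O(n)$ bits, sur lequel la méthode duale généralisée de Paparrizos, partant de son propre arbre initial, exige plus de $2^{n/11}$ étapes, quel que soit le choix entre étapes paires et impaires.*

Mots clés : Problème de transport, méthode duale du simplexe, bornes inférieures.

## 1. INTRODUCTION

Paparrizos [11] introduced a dual relaxation procedure whose pivots are grouped into stages. A stage deletes a set of "candidate edges" from a rooted tree, and dual feasibility is required only between stages. Combined with Balinski's signatures [2], the procedure solves the assignment problem in at most $(n-1)(n-2)/2$ pivots. Akgül and Ekin [1] later obtained an $O(n^3)$ modification, and quadratic worst case examples are known for a related assignment algorithm [10]. The exterior point methods that grew out of this work are surveyed in [12].

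Section 5 of [11] extends the procedure to transportation problems. There are then two types of stages, odd and even, and the choice between them is left free. No bound is given on the number of stages. One may hope that a good rule for this choice makes the algorithm polynomial, particularly since polynomial dual network simplex algorithms exist [9]. The last remark of [11] suggests a further possibility: combining both types in one stage by means of a different entering rule.

We show that no rule for choosing the types gives a polynomial algorithm (Theorem 10). On our problems *every* sequence of odd and even stages is exponentially long, so randomization, memory and look-ahead do not help. When the starting tree is part of the input, the bound extends to mixed stages, to arbitrary subsets of the candidate edges, to arbitrary entering rules, and to a bounded number of roots (Theorem 8). With a fixed root it holds even though a single dual simplex pivot would solve the problem.

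Exponential examples for the classical minimum cost flow algorithms go back to Zadeh [13], and simpler counting networks were given by Disser and Skutella [8]. From these papers we take the idea of nesting two-terminal networks, each of which uses the previous one twice. Their examples make a specified rule follow one long path, whereas we must make every path allowed by the candidate rule long. Lower bounds for families of pivot rules, on general linear programs, Markov decision processes and games, appear in [4, 6, 7]. They do not concern the stages of [11], for which we know of no earlier superpolynomial bound.

Section 2 contains definitions and two general lemmas. The recursive construction is described in section 3 and justified in section 4. Section 5 passes to transportation problems, and section 6 deals with the initial tree prescribed in [11].

## 2. PRELIMINARIES

The full dense $n\times n$ transportation problem is

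$$\text{(TP)}:\quad \min \sum_{i,j}c_{ij}x_{ij},\quad\text{s.t.}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\ge0 .$$

Its bases are the spanning trees on the row and column nodes. In a rooted tree, an edge is *odd* if its row node is nearer to the root than its column node, and *even* otherwise. It is *infeasible* if its basic value is negative.

**DEFINITION 1:** A *candidate* is an infeasible edge that has no infeasible edge of the same type above it. A *move* passes from a dual feasible tree $T$ to any dual feasible tree, possibly $T$ itself, that contains all the non-candidate edges of $T$. A *walk* is a sequence of trees linked by moves.

A primal feasible tree has no candidates, so no move changes it.

The algorithm of [11, section 5] uses row 1 as the root. Its initial tree joins row 1 to all columns, and each other row $i$ to a column $j$ minimizing $c_{ij}-c_{1j}$. An odd stage deletes all odd candidates, and an even stage deletes all even candidates. The algorithm stops at a primal feasible tree. We use only the following properties of a stage [11, sections 3–5].

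* **(S1)** A stage ends with a dual feasible tree and deletes only candidates of its first tree. Thus it is a move.
* **(S2)** An odd stage replaces each odd candidate by an edge whose row node is in the subtree below that candidate and whose column node is outside that subtree.

It is convenient to work first with *networks*. A network is a connected directed graph without loops or parallel arcs, with nonnegative integer costs $c(u,v)$ and with supplies $\sigma(v)$ of total zero.

A rooted spanning tree determines potentials $\pi$, zero at the root, such that the reduced cost

$$w(u,v)=c(u,v)-\pi(u)+\pi(v)$$

vanishes on the tree. An arc with $w=0$ is *tight*. The tree is dual feasible if $w\ge0$. It is *strict* if $w>0$ on all non-tree arcs. For a dual feasible tree,

$$\pi(u)-\pi(v)\le \text{the cost of any directed path from } u \text{ to } v. \tag{1}$$

A tree arc is odd if it points away from the root, and even otherwise. Its *weight* is the total supply of the subtree below it. Its flow is its weight if it is even, and minus its weight if it is odd. Hence the infeasible arcs are the odd arcs of positive weight and the even arcs of negative weight. Definition 1 now applies to networks.

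**DEFINITION 2:** Let $N$ be a network with two terminals $p,q$. To put the *load* $(p,\varphi)$ on $N$ is to root it at $p$, add $\varphi$ to $\sigma(q)$ and subtract $\varphi$ from $\sigma(p)$. The load $(q,\varphi)$ is defined symmetrically. A tree is *blocked* under a load if its path between $p$ and $q$ contains an infeasible odd arc.

**LEMMA 1:** *Let the candidates $e_1,\dots,e_m$ of a tree $S$ have pairwise disjoint subtrees $X_1,\dots,X_m$ below them. Let $f_i\notin S$ be an arc with one end in $X_i$ and the other outside $X_1\cup\dots\cup X_m$. For $I\subseteq\{1,\dots,m\}$, let $S_I$ arise from $S$ by exchanging $e_i$ for $f_i$ for all $i\in I$. If all the $S_I$ are strict, then every move from $S$ leads to one of them.*

*Proof:* The potentials of the new tree arise from those of $S$ by adding a constant $\theta_i$ on each $X_i$. The reduced costs of $e_i$ and $f_i$ are affine functions of $\theta_i$ alone. Let $\delta_i\neq0$ be the value at which $f_i$ is tight. The first function is zero at $0$ and positive at $\delta_i$. The second is positive at $0$ and zero at $\delta_i$.

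Dual feasibility therefore puts $\theta_i$ between $0$ and $\delta_i$, and $e_i,f_i$ are not both tight. So the new potentials are a convex combination of those of the $S_I$, and an arc belonging to no $S_I$ is not tight. By counting arcs, the new tree contains exactly one arc of each pair $e_i,f_i$. △

Next we describe how one network is placed inside another. Let $K$ be a rooted network with a node $z$ other than the root. Let $N$ be a strongly connected network with terminals $p,q$, and let $C$ be the sum of its costs. The network $K[N]$ is formed as follows:

* replace $z$ by $N$, attaching each arc at $z$ to a specified terminal;
* add $\sigma(z)$ to the supply of a specified terminal;
* multiply the costs of $K$ by $M=2C+1$.

Spanning trees $S$ of $K$ and $U$ of $N$ together form a spanning tree $S+U$ of $K[N]$. The arcs of $S$ keep their types and weights.

Suppose the arc of $S$ just above $z$ is attached to $p$. Let $\varphi$ be the total weight of the arcs of $S$ attached to $q$, plus $\sigma(z)$ if that supply was given to $q$. Then the arcs of $U$ have the same types and weights in $S+U$ as under the load $(p,\varphi)$. We say that $S$ *induces* this load. The same applies with $p$ and $q$ exchanged.

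**LEMMA 2:** *Suppose $S$ is strict, every move from $S$ leads to a strict tree, and $U$ is dual feasible. Then:*

(a) *$S+U$ is dual feasible.*

(b) *Every move from $S+U$ leads to a tree $S'+U'$, where $S'$ follows $S$ by a move in $K$, and $U'$ follows $U$ by a move under the load induced by $S$.*

(c) *If $U$ is blocked under that load, then $S'$ contains every odd arc of $S$ that lies below the lower terminal of $N$.*

*Proof:* Let $S^*$ be a spanning tree of $K$, with potentials $\pi^*$ and reduced costs $w^*$. Consider potentials on $K[N]$, zero at the root, that make the arcs of $S^*$ tight and are dual feasible on $N$. By (1) they vary by at most $C$ on $N$. A path of $S^*$ meets $z$ at most once, so they differ from $M\pi^*$ by at most $C$ at every node. The reduced cost of an arc of $K$ therefore differs from $Mw^*$ by at most $2C<M$. Since $w^*$ is an integer, this reduced cost has the sign of $w^*$ whenever $w^*\ne0$. Taking $S^*=S$ gives (a).

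Let $T$ be the result of a move. An arc that is not a candidate in $S$, or in $U$, is not a candidate in $S+U$. Contracting $N$ in $T$ thus gives a connected spanning subgraph of $K$ that contains the non-candidates of $S$. Extend these to a spanning tree $S'$ of that subgraph.

By the sign property, $S'$ is dual feasible. So it follows $S$ by a move and is strict. By the sign property again, no other arc of $K$ is tight in $T$. The remaining arcs of $T$ form a spanning tree $U'$ of $N$, which proves (b).

Finally, an arc as in (c) lies below an infeasible odd arc, so it is not a candidate. △

## 3. THE CONSTRUCTION

**DEFINITION 3:** A *counter of length $L$* is a strongly connected network with integer supplies and terminals $p,q$, together with dual feasible trees $H,R$ and an integer $E\ge2$, such that:

* **(C1)** $H$ is a directed Hamiltonian path from $p$ to $q$ and is primal feasible under zero load. Its arcs have cost zero, and all other arcs have positive cost.
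* **(C2)** $R$ is primal feasible under $(p,\varphi)$ for $0\le\varphi\le1$. For $0<\varphi\le1$, every tree of a walk from $H$ under $(p,\varphi)$ is blocked or equals $R$.
* **(C3)** In every walk from $R$ under $(p,E)$, the first $L$ trees (starting with $R$) are blocked.

Informally, a small load *arms* the counter by taking it from $H$ to $R$, and the load $E$ *runs* it. The next lemma shows that a large opposite load *resets* it from any dual feasible tree. Because of this, we never need to know what happens inside a counter after a run.

**LEMMA 3:** *Let $F>\sum_v|\sigma(v)|$. Under the load $(q,F)$, the tree $H$ is primal feasible and every other dual feasible tree of the counter is blocked.*

*Proof:* Every arc on the tree path between $q$ and $p$ has $p$ below it, and so has positive weight. In $H$ all these arcs are even, so $H$ is primal feasible.

If a dual feasible tree is not blocked, this path has no odd arc, so it is directed from $p$ to $q$. Its cost is $\pi(p)-\pi(q)$, which is at most zero by (1). By (C1) the path is $H$. △

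Let $N$ be a counter of length $L$. Double all its supplies, and double $E$. Now (C2) holds with 2 in place of 1, (C3) still holds, and $E\ge4$. Put $F=1+\sum_v|\sigma(v)|$, using the doubled supplies.

We define a network $K$ with twelve nodes, terminals $t,s$ and root $t$. Its arcs of cost zero form the path

$$S_0:\quad t\to g_3\to g_2\to z\to g_1\to h_0\to y_1\to h_1\to y_2\to h_2\to y_3\to s .$$

We write $p$ or $q$ for $z$ to show where an arc is attached in $K[N]$. The two arcs of $S_0$ at $z$ are $g_2\to p$ and $q\to g_1$. The supply of $z$ is given to $q$.

Let $[v]$ be the set of nodes from $v$ to $s$ on $S_0$, and let $\sigma[v]$ be its total supply. The supplies are given in Table I.

**Table I.** Supplies of $K$.

| $v$ | $\sigma(v)$ | $\sigma[v]$ | $v$ | $\sigma(v)$ | $\sigma[v]$ |
|---|---|---|---|---|---|
| $t$ | $E+F+1$ | $0$ | $y_1$ | $-E-F-1$ | $-E-F-2$ |
| $g_3$ | $-F-1$ | $-E-F-1$ | $h_1$ | $E+1$ | $-1$ |
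| $g_2$ | $-E$ | $-E$ | $y_2$ | $-E$ | $-E-2$ |
| $z$ | $1$ | $0$ | $h_2$ | $2E-2$ | $-2$ |
| $g_1$ | $-1$ | $-1$ | $y_3$ | $2-E$ | $-2E$ |
| $h_0$ | $E+F+2$ | $0$ | $s$ | $-E-2$ | $-E-2$ |

The other arcs of $K$ are $f_1,\dots,f_{16}$ of Table II. The table also defines trees $S_j=S_{j-1}-e_j+f_j$. The arc $e_j$ is odd in $S_{j-1}$, and $X_j$ is the set of nodes below it. The numbers $d_j$ are used in Lemma 4.

**Table II.** Arcs and trees of $K$.

| $j$ | $e_j$ | $f_j$ | cost of $f_j$ | $X_j$ | $d_j$ |
|---|---|---|---|---|---|
| 1 | $g_2\to p$ | $p\to g_2$ | 3 | $[z]$ | 3 |
| 2 | $g_1\to h_0$ | $h_0\to t$ | 8 | $[h_0]$ | 5 |
| 3 | $h_0\to y_1$ | $y_1\to g_1$ | 6 | $[y_1]$ | 1 |
| 4 | $q\to g_1$ | $y_1\to h_0$ | 4 | $g_1,[y_1]$ | 3 |
| 5 | $y_1\to h_1$ | $h_1\to g_1$ | 7 | $[h_1]$ | 1 |
| 6 | $y_1\to g_1$ | $h_1\to t$ | 14 | $g_1,[h_1]$ | 1 |
| 7 | $h_1\to y_2$ | $y_2\to g_2$ | 15 | $[y_2]$ | 1 |
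| 8 | $g_3\to g_2$ | $q\to g_3$ | 5 | $g_2,z,[y_2]$ | 2 |
| 9 | $p\to g_2$ | $y_2\to h_1$ | 4 | $g_2,[y_2]$ | 1 |
| 10 | $y_2\to h_2$ | $h_2\to g_2$ | 16 | $[h_2]$ | 1 |
| 11 | $y_2\to g_2$ | $h_2\to t$ | 20 | $g_2,[h_2]$ | 1 |
| 12 | $h_2\to y_3$ | $y_3\to g_3$ | 21 | $[y_3]$ | 1 |
| 13 | $t\to g_3$ | $p\to t$ | 6 | $g_3,z,[y_3]$ | 1 |
| 14 | $q\to g_3$ | $y_3\to h_2$ | 3 | $g_3,[y_3]$ | 1 |
| 15 | $y_3\to s$ | $s\to g_3$ | 22 | $s$ | 1 |
| 16 | $y_3\to g_3$ | $s\to q$ | 19 | $g_3,s$ | 1 |

For $j\ge5i+1$, node $y_i$ is a leaf of $S_j$, attached by $y_i\to h_{i-1}$. We then call it *released*. A *variant* of $S_j$ is obtained by replacing $y_i\to h_{i-1}$ with $h_{i-1}\to y_i$ for some of the released nodes, possibly none.

The new counter is $N'=K[N]$, with terminals $t,s$ and

$$H'=S_0+H,\qquad R'=S_2+R,\qquad E'=2E+F+2 .$$

During a run of $N'$, the inner counter is run in $S_3$, reset in $S_8$, armed in $S_{13}$ and run again in $S_{16}$. Between these events a demand node $y_i$ is left behind, which produces the next load. The only infeasible even arcs that appear in $K$ are those of released nodes, and repairing one merely reverses it. This is why even stages give no shortcut.

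## 4. JUSTIFICATION OF THE CONSTRUCTION

**LEMMA 4:** *All variants of $S_0,\dots,S_{16}$ are strict.*

*Proof:* The tree $S_0$ has zero potentials and is strict. At step $i$, raise the potentials on $X_i$ by $d_i$. The reduced cost of an arc leaving $X_i$ falls by $d_i$, and that of an arc entering $X_i$ rises by $d_i$.

By Table II, $f_j$ leaves $X_j$ and enters no $X_i$ with $i\le j$. Its cost is the sum of the $d_i$, $i\le j$, for which it leaves $X_i$. Its reduced cost is therefore positive before step $j$ and becomes zero at that step. The only arc of $S_{j-1}$ affected by step $j$ is $e_j$, whose reduced cost becomes $d_j$. So the potentials after step $j$ are those of $S_j$.

It remains to check that a deleted arc keeps a positive reduced cost. Only five deleted arcs leave a later set $X_i$. In each case the total fall is smaller than the rise that precedes it:

$$\begin{array}{ll}
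g_2\to p: & d_9+d_{11}=2<3=d_1,\\
g_1\to h_0: & d_4+d_6=4<5=d_2,\\
q\to g_1: & d_8+d_{13}=3<4=d_4+d_6,\\
g_3\to g_2: & d_{13}+d_{14}+d_{16}=3<4=d_8+d_9+d_{11},\\
p\to g_2: & d_{13}=1<2=d_9+d_{11}.
\end{array}$$

Finally, reversing the arc of a released node $y_i$ lowers $\pi(y_i)$ and changes no other potential. The only arc entering $y_i$ becomes a tree arc, and the reduced costs of all arcs leaving $y_i$ rise. △

**LEMMA 5:** (a) *Under $(t,\varphi)$ with $0<\varphi\le1$, the only candidate of $S_0$ is $e_1$ and the only candidate of $S_1$ is $e_2$. Both trees induce $(p,\varphi)$. For $0\le\varphi\le1$, the tree $S_2$ is primal feasible and induces $(p,0)$.*

(b) *Under $(t,E')$, consider a variant of $S_j$ with $2\le j\le16$. Its only odd candidate is $e_{j+1}$, and it has none if $j=16$. Its infeasible even arcs are its arcs $y_i\to h_{i-1}$ with $y_i$ released. It induces the load shown in Table III.*

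*Proof:* (a) In $S_0$ the arc entering $v$ has weight $\sigma[v]+\varphi$. By Table I this can be positive only for $v=z$ and $v=h_0$, that is, for $e_1$ and for the lower arc $e_2$.

In $S_1$, the arc $e_1$ is replaced by an even arc of weight $\varphi$, and the other weights are unchanged. In $S_2$, the arc $e_2$ is also replaced by an even arc of weight $\varphi$, and the arcs just above $g_3,g_2,z,g_1$ have weights $-E-F-1,-E,0,-1$. In all three trees the induced load is 1 plus the weight of $q\to g_1$.

(b) Under $(t,E')$, the sets $[h_0],[y_1],[h_1],[y_2],[h_2],[y_3],[s]$ have the positive supplies

$$2E+F+2,\quad E,\quad 2E+F+1,\quad E+F,\quad 2E+F,\quad F+2,\quad E+F. \tag{2}$$

From these we obtain Table III. It lists the path from $t$ that ends with $e_{j+1}$ (for $j=16$, the path to $s$) and the weights of its arcs in order. All variants have the same weights.

**Table III.** Weights under the load $(t,E')$.

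| $j$ | path | weights | induced load |
|---|---|---|---|
| 2 | $t\leftarrow h_0\to y_1$ | $2E+F+2,\ E$ | $(p,0)$ |
| 3 | $t\to g_3\to g_2\leftarrow z\to g_1$ | $-F-1,\ 0,\ E,\ E-1$ | $(p,E)$ |
| 4 | $t\leftarrow h_0\leftarrow y_1\to h_1$ | $2E+F+1,\ E-1,\ 2E+F+1$ | $(p,1)$ |
| 5 | $t\leftarrow h_0\leftarrow y_1\to g_1$ | $2E+F+1,\ E-1,\ 2E+F$ | $(p,1)$ |
| 6 | $t\leftarrow h_1\to y_2$ | $2E+F,\ E+F$ | $(p,1)$ |
| 7 | $t\to g_3\to g_2$ | $0,\ F+1$ | $(p,1)$ |
| 8 | $t\to g_3\leftarrow z\to g_2$ | $0,\ F+1,\ F$ | $(q,F)$ |
| 9 | $t\leftarrow h_1\leftarrow y_2\to h_2$ | $E+F,\ F,\ 2E+F$ | $(q,0)$ |
| 10 | $t\leftarrow h_1\leftarrow y_2\to g_2$ | $E+F,\ F,\ E+F$ | $(q,0)$ |
| 11 | $t\leftarrow h_2\to y_3$ | $E+F,\ F+2$ | $(q,0)$ |
| 12 | $t\to g_3$ | $2$ | $(q,0)$ |
| 13 | $t\leftarrow z\to g_3$ | $2,\ 1$ | $(p,2)$ |
| 14 | $t\leftarrow h_2\leftarrow y_3\to s$ | $E-1,\ 1,\ E+F$ | $(p,1)$ |
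| 15 | $t\leftarrow h_2\leftarrow y_3\to g_3$ | $E-1,\ 1,\ E-1$ | $(p,1)$ |
| 16 | $t\leftarrow z\leftarrow s$ | $E,\ E-1$ | $(p,E)$ |

On the listed path, $e_{j+1}$ is the only infeasible arc, and there is none for $j=16$. Odd arcs below $e_{j+1}$ are not candidates. An even arc below $e_{j+1}$ has as its subtree either $\{z\}$ or one of the sets in (2), so it is feasible.

Every remaining arc is of one of four kinds.

* An arc $h_i\to t$. It is even, with weight $E+F+2$ or $1$ for $i=0$, weight $E$ or $0$ for $i=1$, and weight $E-2$ or $0$ for $i=2$.
* The arc just above $z$. It is even, with weight 0 or 1.
* The arc just above some $g_i$. It is odd, and its subtree contains only nodes among $g_1,g_2,g_3,z$, so its weight is not positive.
* The arc of a released node. Its weight is negative.

The first three kinds are feasible. The last is infeasible exactly when it is even. △

**THEOREM 6:** *For every $k\ge0$ there is a counter $N_k$ of length $14(2^k-1)$ with $11k+2$ nodes and $O(k+1)$ arcs. Its costs, its supplies and its number $E$ have $O(k+1)$ bits.*

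*Proof:* Let $N_0$ have nodes $p,q$ with zero supplies, an arc $p\to q$ of cost 0 and an arc $q\to p$ of cost 1. These two arcs are $H$ and $R$ respectively. With $E=2$, this is a counter of length 0.

We show that $N'$ is a counter of length $2L+14$. In the situations of Lemma 5, a released node $y_i$ and its neighbour $h_{i-1}$ lie outside $X_{j+1}$, and $f_{j+1}$ does not meet $y_i$. By Lemmas 1 and 4, a move in $K$ from a variant of $S_j$ leads to a variant of $S_j$ or, if $e_{j+1}$ is a candidate, of $S_{j+1}$. Lemma 2 therefore applies throughout. In particular, $H'$ and $R'$ are dual feasible. We call the two parts of a tree $S+U$ *outer* and *inner*.

Property (C1) follows from (C1) for $N$ and from $\sigma[v]\le0$ in Table I, since $S_0$ induces zero load when $\varphi=0$. The path $H'$, the arcs $s\to q$ and $p\to t$, and the strong connectivity of $N$ show that $N'$ is strongly connected.

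For (C2), the tree $R'$ is primal feasible by Lemma 5(a). Consider a walk from $H'$ under $(t,\varphi)$ with $0<\varphi\le1$. While the outer tree is $S_0$ or $S_1$, the whole tree is blocked, and the inner tree makes a walk from $H$ under $(p,\varphi)$. By Lemma 2(c), the arc $e_2$ can be deleted only when the inner tree is not blocked. The inner tree then equals $R$, and the move leaves it unchanged. The result is $R'$.

For (C3), consider a walk from $R'$ under $(t,E')$. Call *period $j$* the part of the walk in which the outer tree is a variant of $S_j$. The periods occur in the order $2,3,\dots$, and none is skipped. In periods 2 to 15 the whole tree is blocked, because $s\in X_{j+1}$. Table III and Lemma 2(c) give the following.

* *Period 2.* The inner tree is $R$, which is primal feasible and does not change.
* *Period 3.* The inner tree makes a walk from $R$ under $(p,E)$. The arc $e_4$ cannot be deleted while it is blocked. So the period cannot end before it contains $L+1$ trees.
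* *Periods 4 to 7.* The inner tree remains dual feasible. Nothing more is needed.
* *Period 8.* The load is $(q,F)$. By Lemma 3, the arc $e_9$ can be deleted only when the inner tree is $H$, and that move does not change $H$.
* *Periods 9 to 12.* The load is zero, so the inner tree remains $H$.
* *Period 13.* The inner tree makes a walk from $H$ under $(p,2)$. The arc $e_{14}$ can be deleted only when the inner tree is $R$, and that move does not change $R$.
* *Periods 14 and 15.* The load is $(p,1)$, so the inner tree remains $R$.
* *Period 16.* The inner tree again makes a walk from $R$ under $(p,E)$. The path from $t$ to $s$ passes through $p$ and $q$, so the first $L$ trees of the period are blocked.

Hence the first $2L+14$ trees of the walk are blocked.

Put $N_{k+1}=N_k'$. Each step adds 11 nodes and 27 arcs. It multiplies both the sum of the costs and $E+\sum_v|\sigma(v)|$ by at most an absolute constant. △

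## 5. FULL DENSE TRANSPORTATION PROBLEMS

We use the standard splitting of nodes (see [5]). Let $G$ be a strongly connected network on nodes $1,\dots,n$ with integer supplies. Define TP($G$) as follows.

* Put $c_{ii}=0$, and $c_{ij}=c(i,j)$ for each arc $i\to j$.
* Give every other edge a cost equal to 1 plus the sum of the costs of $G$.
* Put $a_i=B+\sigma(i)$ and $b_j=B$, where $B=1+n\sum_v|\sigma(v)|$.

To a spanning tree $T$ of $G$ we associate the tree $\widehat T$ consisting of all edges $(i,i)$ and the edges $(i,j)$ with $i\to j$ in $T$.

**LEMMA 7:** *Root $G$ at a node $v$, and root TP($G$) at row $v$ or column $v$. Let $T$ be a dual feasible tree of $G$. Then $\widehat T$ is dual feasible, and its infeasible edges and candidates correspond to those of $T$, with the same types. Every move from $\widehat T$ leads to a tree $\widehat{T'}$, where $T'$ follows $T$ by a move.*

*Proof:* Contracting the edges $(i,i)$ turns a basis that contains all of them into a spanning tree of the complete directed graph. With dual variables $u_i=\pi(i)$ and $v_j=-\pi(j)$, this preserves the reduced costs, flows, types and vertical order of the other edges. By (1) and strong connectivity, the added expensive edges have positive reduced cost whenever the arcs of $G$ have nonnegative reduced cost.

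The flow on an arc has absolute value at most $\sum_v|\sigma(v)|$. Hence $x_{jj}=B-\sum_{i\ne j}x_{ij}>0$. The edges $(j,j)$ are therefore not candidates, and every move keeps them. △

**THEOREM 8:** *Let $k,r\ge1$ and $n=(r+1)(11k+2)+1$. There is a full dense $n\times n$ transportation problem with $O(n)$-bit integer data, and a dual feasible starting tree, such that:*

(a) *$r+1$ dual simplex pivots lead to an optimal tree;*

(b) *every sequence of moves leading to an optimal tree has length at least $14(2^k-1)$, even if the root is chosen afresh for each move, provided at most $r$ different roots are used.*

*For a prescribed fixed root, the same lower bound holds with $n=11k+3$ and with one pivot in* (a).

*Proof:* Let $C$ be the sum of the costs of $N_k$. Add a node $o$ of supply $E$, subtract $E$ from $\sigma(p)$, and add arcs $q\to o$ of cost 0 and $o\to p$ of cost $C+1$. Start from $R$ together with $q\to o$. By (1), the arc $o\to p$ has positive reduced cost whenever $q\to o$ is tight and the arcs of $N_k$ have nonnegative reduced cost. In particular, the starting tree is dual feasible.

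The arc $q\to o$ has flow $-E$. A dual simplex pivot exchanges it for $o\to p$. This leaves $R$ under zero load, so the new tree is optimal.

Now take $p$ as the root. While the tree in $N_k$ is blocked, $q\to o$ is not a candidate, so a move keeps it and acts on $N_k$ as a move under $(p,E)$. By (C3), the first $14(2^k-1)$ trees are infeasible. With Lemma 7, this proves the last assertion.

For the general assertion, take $r+1$ copies of this network and identify their nodes $p$, adding their supplies. One pivot in each copy gives (a). Given a sequence as in (b), some copy contains none of the roots used, except possibly at $p$. On that copy the sequence is a walk with root $p$, and the preceding bound applies. △

## 6. HANDLING THE INITIAL TREE

We now make the algorithm assemble, arm and run a counter, starting from its own initial tree. Let $n\ge20$, and write $n=11k+7+l$ with $k\ge1$ and $2\le l\le12$. Let $N$ be $N_k$ with its costs multiplied by $n$. It is still a counter of the same length.

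Define a network $K^\circ$ with root $\rho$ and further nodes $z,g,h,y,s,s_1,\dots,s_l$. The supplies of $h,y,s$ are $E,\,1-E,\,E$. The supply of $z$ is 1, and this time it is given to $p$. The supply of $\rho$ is $-E-2$, and the remaining supplies are zero.

The arcs of cost zero form the tree

$$Q_0:\quad p\to\rho,\qquad q\to g,\qquad h\to p,\qquad h\to y\to s\to s_1\to\dots\to s_l .$$

The other arcs are

$$y\to g,\quad y\to h,\quad s\to g,\quad s\to q,\quad g\to p,\quad s_l\to p,$$

with costs $1,2,2,4,5,5$ respectively. In Table IV, $Q_{j+1}$ arises from $Q_j$ by exchanging the candidate for its replacement.

**Table IV.** Trees of $K^\circ$.

| tree | $\pi(y),\pi(s),\pi(g)$ | candidate | its weight | replacement | induced load |
|---|---|---|---|---|---|
| $Q_0$ | $0,0,0$ | $h\to y$ | $1$ | $y\to g$ | $(p,0)$ |
| $Q_1$ | $1,1,0$ | $q\to g$ | $1$ | $y\to h$ | $(p,1)$ |
| $Q_2$ | $2,2,1$ | $y\to s$ | $E$ | $s\to g$ | $(p,0)$ |
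| $Q_3$ | $2,3,1$ | $y\to g$ | $E$ | $s\to q$ | $(p,0)$ |
| $Q_4$ | $2,4,2$ | $y\to h$ | $1-E$ | $h\to y$ | $(p,E)$ |
| $Q_5$ | $0,4,2$ | none | | | $(p,E)$ |

In these trees $\pi(s_i)=\pi(s)$ and $\pi(z)=\pi(h)=0$. Comparing the potentials with the costs shows that all six trees are strict. The only infeasible arc not listed is $y\to s$ in $Q_0$ and $Q_1$, where it is odd and lies below the odd candidate. By Lemma 1, a move from $Q_j$ leads to $Q_j$ or $Q_{j+1}$, and $Q_5$ does not change.

The nodes of $K^\circ[N]$ other than $\rho$ lie on two directed paths of cost zero, which we call *chains*:

* $P_1=(h,y,s,s_1,\dots,s_l)$, whose *exit* is the arc $h\to p$;
* $P_2$, consisting of $H$ followed by $g$, whose exit is $p\to\rho$.

Give $\rho$ the number 1, and number the other nodes $2,\dots,n$ along $P_1$ and then along $P_2$. Add *star arcs* $\rho\to i$ of cost $n+1-i$ for $2\le i\le n$. The resulting network $G$ is strongly connected. Every arc other than a star arc has cost zero or cost at least $n$.

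The star arcs form a tree with potentials $\pi(i)=i-n-1$ for $i\ge2$. This tree is strict, since all potentials lie in $[1-n,0]$ and each arc of cost zero leads to a node of higher potential. Consequently, for $i\ge2$ the minimum of $c_{ij}-c_{1j}$ in TP($G$) is attained only at $j=i$. The initial tree of the algorithm thus corresponds to the star, and by Lemma 7 we may follow the algorithm in $G$.

**LEMMA 9:** *The algorithm reaches the tree $Q_0+H$.*

*Proof:* We show by induction that, until $Q_0+H$ is reached, each chain is in one of two conditions at the start of a stage.

* *Seated.* The tree contains the arcs of the chain and its exit.
* *Divided* into one or more consecutive *blocks*. The tree contains the chain arcs inside each block and the star arc to the last node of each block. Every proper initial segment of a block has positive supply. If there are several blocks, the last has nonpositive supply.

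The tree has no other arcs. When $P_1$ is seated, its supply $E+1$ is counted with that of $p$. The description holds at the start, when all blocks are single nodes. When both chains are seated, the tree is $Q_0+H$.

Suppose some chain is not seated. The even arcs are the exits and the arcs inside blocks, and they have positive weight. So the next stage is odd.

By (C1), initial segments of $H$ have nonnegative supply in $N$, and final segments have nonpositive supply. Thus every initial segment of $P_2$ has positive supply in $G$, and a seated $P_2$ has no infeasible arc. Every initial segment of $P_1$ has positive supply as well. If $P_1$ is seated, its arcs lie below the infeasible star arc of the first block of $P_2$. Hence the candidates are exactly the star arcs of the blocks with positive supply. These include the first block of each divided chain.

Consider the potentials at the end of the stage. By (1) they do not decrease along a chain. If a chain had several blocks, its last star arc is kept, so its potentials are negative. Otherwise they are constant on the chain and at most the potential at the head of its exit. Treating $P_2$ first and then $P_1$, we find that all potentials are at most zero. The star arcs give $\pi(i)\ge i-n-1\ge1-n$ for $i\ge2$. Therefore no arc of cost at least $n$ is tight.

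By (S2), each candidate is replaced by an arc of cost zero leaving its block. If the chain had several blocks, its exit is not tight. Indeed, for $P_2$ we have $\pi(p)\le\pi(g)=-1$. For $P_1$ we have $\pi(h)\le\pi(s_l)<\pi(p)$, because $s_l$ keeps its star arc and precedes $p$ in the numbering. So every block of positive supply is joined to the next block. If the chain was a single block, its exit enters and it becomes seated.

Each new block consists of old blocks of positive supply followed by one more old block, so its proper initial segments have positive supply. The condition on the last block holds for $P_2$ by (C1). For $P_1$, the first stage forms $(h,y)$ and $(s,s_1)$, and the second forms $(h,y,s,s_1,s_2)$. After that the first block absorbs one node per stage. As long as $P_1$ has several blocks, the last is $\{s_l\}$, with supply zero.

This completes the induction. The number of star arcs in the tree falls at every stage, so both chains are eventually seated. △

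**THEOREM 10:** *For every $n\ge20$ there is a full dense $n\times n$ transportation problem with $O(n)$-bit integer data on which the algorithm of* [11, section 5], *started from its own initial tree, performs more than $2^{n/11}$ stages. This holds for every choice of odd and even stages and every way of breaking ties.*

*Proof:* Take TP($G$). By Lemma 9 the algorithm reaches $Q_0+H$.

In every $Q_j$ the arcs $h\to p$ and $p\to\rho$ are feasible, so a move from a tree $Q_j+U$ keeps them. After such a move, $\pi(h)=0$. Every node can be reached from $h$ at zero cost, so by (1) all potentials are nonnegative and no star arc is tight. The move is therefore a move in $K^\circ[N]$, and Lemma 2 applies.

While the outer tree is $Q_0$, the inner tree remains $H$. With $Q_1$ it makes a walk from $H$ under $(p,1)$. By (C2) and Lemma 2(c), the arc $q\to g$ is deleted only when the inner tree is $R$. The inner tree then remains $R$ until $Q_4$ is reached.

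From then on the load is $(p,E)$. By (C3), at least $14(2^k-1)$ further stages are needed. Since $k\ge1$ and $n\le11k+19$,

$$14(2^k-1)\ \ge\ 7\cdot2^k\ >\ 2^{k+19/11}\ \ge\ 2^{n/11}. \qquad\triangle$$

*Note 1:* The bound is not caused by stalling. Let $G$ have $m=O(n)$ arcs. Multiply its costs by $2^{m+1}$ and add $2^i$ to the cost of the $i$-th arc. In every tree, all non-tree arcs now have nonzero reduced cost, and reduced costs that were nonzero keep their signs. So every dual feasible tree is strict and was dual feasible for the old costs. The initial tree is unchanged, and (S1) and (S2) hold with respect to the old costs, so the proof still applies. The data still have $O(n)$ bits, and every stage strictly increases the dual objective.

## 7. CONCLUDING REMARKS

1. Theorem 10 is best possible on dual nondegenerate problems, apart from the constant in the exponent. Such an $n\times n$ problem has $\binom{2n-2}{n-1}<4^n$ dual feasible trees [3], and no two stages start from the same one. By the argument of Note 1, our example survives every sufficiently small perturbation of the costs. The worst case number of stages on these problems is therefore $2^{\Theta(n)}$, for the best choice of types as well as for the worst.

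2. Remark 6 of [11] suggests that another entering rule might allow odd and even candidates in the same stage. If such a stage deletes only candidates in the sense of Definition 1 and restores dual feasibility, it is a move, and Theorem 8 applies to it. The theorem also covers every ordinary dual simplex rule that keeps the root fixed and deletes a highest infeasible edge of either type.

3. Every dual simplex pivot on an infeasible edge is a move when the root is placed at an end of that edge, so the freedom to change the root matters. Theorem 8 shows how much of it is needed. Taking $k$ to be a large multiple of $\log r$, we see that a method which needs only polynomially many moves from every dual feasible starting tree must use $\Omega(n/\log n)$ different roots on infinitely many problems.

4. Our results do not cover variants that delete non-candidate edges, such as those proposed in Remark 4 of [11]. The supplies in our examples are also exponentially large. We do not know whether some choice of odd and even stages gives a polynomial bound when supplies and demands are polynomially bounded.
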